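\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Var}{Var}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}_2}

\title{\bf Parametric-Rate Inference for a Maximum\\ Whose Maximizer Cannot Be Estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the largest mean in a family of bounded functions, in a nonparametric model. The stabilized one-step estimator, like cross-validation, estimates a maximizing index on one part of the data and evaluates it on another. We show that the first step can be impossible even when parametric-rate inference for the maximum is available. We construct a compact class of prediction rules, with infinitely many labels, whose best accuracy can be estimated with error $O(n^{-1/2})$ uniformly over all distributions. Yet for every measurable learning procedure there is a fixed distribution under which the best rule has any prescribed positive accuracy and the learned rule has accuracy zero, almost surely, at every sample size.

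We also give a stabilized one-step estimator that selects a set of indices. It applies to upper semicontinuous families with a compact index set that satisfy a one-sided Vapnik--Chervonenkis condition, including our example. Its Wald interval is asymptotically exact at each fixed distribution whose maximizing functions have positive variance, with or without ties, and it is efficient when the maximizer is unique. The separation has finite versions that depend on $n$, and we prove that these require a sample space of size at least exponential in $n$.
\end{abstract}

\section{Introduction}
Statistical targets are often defined as the best value in a collection. Examples are the mean outcome under the best treatment rule in a class, the accuracy of the best classifier, and the largest correlation between an outcome and a predictor (McKeague and Qian, 2015). Given independent draws $O_1,\ldots,O_n$ from $P_0$, one seeks a confidence interval for $\Psi(P_0)$, where
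\begin{equation}\label{eq:target}
\Psi(P)\equiv\max_{d\in\D}\Psi^d(P).
\end{equation}
Ties typically rule out regular estimation (Hirano and Porter, 2012). Luedtke and van der Laan (2016) nevertheless obtained Wald intervals. Their stabilized one-step estimator selects an index using the first $j$ observations, evaluates it on observation $j+1$, and averages over $j$ with variance-stabilizing weights. Their two-sided interval requires the values of the selected indices to be, on average, within $o_P(n^{-1/2})$ of the maximum (their Condition C4).

This raises a basic question about the reach of the method, and of sample splitting generally. If parametric-rate inference for a maximum is possible in a nonparametric model, must it be possible to find a near-maximizer, at least consistently?

Several results tie the two tasks together. For bounded means, Shalev-Shwartz et al.\ (2010) showed that if near-maximizers can be learned uniformly in $P$, then the empirical maximum is uniformly consistent. Liang (2019) showed that estimating certain integral probability metrics is as hard as learning the distribution in those metrics, up to logarithms. There are also quantitative gaps. For isotropic covariates, Kong and Valiant (2018) estimate the best linear prediction error with about the square root of the sample size needed to learn the predictor. In distribution-free property testing, Blais, Ferreira Pinto and Harms (2021) find near-equivalence with learning for many classes and polynomial gaps for others.

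In this work we show that the answer is no, by the largest possible margin. We give a single family of $\{0,1\}$-valued functions whose maximal mean has confidence intervals of length $O(n^{-1/2})$ that are valid for all distributions. For every measurable way of selecting indices, there is a fixed $P_0$ with a unique maximizer under which all selected indices have value zero. The stabilized one-step estimator then equals zero almost surely at every sample size, while $\Psi(P_0)$ can be any number in $(0,1]$. In particular, the converse to the result of Shalev-Shwartz et al.\ fails for measurable rules. To our knowledge no such separation was known.

We also show how to recover Wald intervals in this situation. The selected index is replaced by a set of indices, and each new observation is scored by its best value over that set. We prove that the resulting bias is negligible under a combinatorial condition that is weaker than finite VC dimension.

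The closest precedent for our example is due to Brukhim et al.\ (2022). Using complexes of Januszkiewicz and \'Swi\k{a}tkowski (2003), they constructed a multiclass problem that has Natarajan dimension one and is not learnable. We take from them the idea that a family of cosets can avoid induced four-cycles and still defeat every learner; see also Otto (2012) on finite groups without short coset cycles. Their concern is learnability, not estimation of the optimal value. Our group is built from the extensions of Gasch\"utz (1954), and the tree-like geometry of such inverse limits is well known in group theory (Ribes and Zalesskii, 1993; Auinger and Steinberg, 2004). We prove directly the properties that we use.

\section{Estimator}
\subsection{A one-sided growth condition}
Throughout, $\Psi^d(P)=Pf_d\equiv\int f_d\,dP$ for functions $f_d:\Os\to[0,1]$, and the model contains all distributions on $\Os$. We write $P_n$ for the empirical distribution and $[m]\equiv\{1,\ldots,m\}$.

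For $o\in\Os$ and $u\in(0,1]$, define the \emph{level set}
\[
A(o,u)\equiv\{d\in\D:f_d(o)\ge u\}.
\]
Given level sets $A_1,\ldots,A_m$, call $I\subseteq[m]$ \emph{feasible} if $\bigcap_{i\in I}A_i\ne\emptyset$. The intersection over the empty set is $\D$. A feasible set is \emph{maximal} if no other feasible set contains it. We use the following conditions:
\begin{enumerate}[noitemsep,label=C\arabic*)]
\item $\D$ is a compact metric space, $\Os$ is Polish, and $(d,o)\mapsto f_d(o)$ is upper semicontinuous.
\item There is a $v\ge1$ such that, for every $m\ge2$, any $m$ level sets have at most $m^v$ maximal feasible sets.
\item $\Var_{P_0}f_d(O)>0$ for every maximizer $d$ of $\Psi^d(P_0)$.
\end{enumerate}
Under C1 the level sets are compact and the maximum in (\ref{eq:target}) is attained. Feasibility is a closed condition on the pairs $(o_i,u_i)$, because projection along the compact space $\D$ preserves closed sets. This gives the measurability of the statistics below.

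\subsection{Estimator and confidence interval}
Draw independent uniform variables $U_i$ on $(0,1]$ and let $A_i\equiv A(O_i,U_i)$. Then $\Pr(d\in A_i)=\Psi^d(P_0)$. The $U_i$ play no role when the $f_d$ are indicators. Let $I_m$ be a largest feasible subset of $[m]$, with ties broken by a fixed rule, and define
\[
V_m\equiv\bigcap_{i\in I_m}A_i,\qquad g_m(o)\equiv\max_{d\in V_m}f_d(o).
\]
For $j\ge2$, put $m(j)\equiv\lfloor j/2\rfloor$. Let $\hat\sigma_j^2$ be the larger of $1/j$ and the empirical variance of $g_{m(j)}(O_i)$ over $m(j)<i\le j$. With the weights of Luedtke and van der Laan, our estimator is
\[
\psi_n\equiv\frac{\bar\sigma_n}{n-2}\sum_{j=2}^{n-1}\frac{g_{m(j)}(O_{j+1})}{\hat\sigma_j},
\qquad
\bar\sigma_n\equiv\Bigg(\frac1{n-2}\sum_{j=2}^{n-1}\hat\sigma_j^{-1}\Bigg)^{-1}.
\]
The Wald interval is $[\psi_n\pm z_{1-\alpha/2}\bar\sigma_n/\sqrt{n-2}]$.

For the parameters considered here, the original stabilized one-step estimator is a weighted average of the terms $f_{d_{nj}}(O_{j+1})$, where $d_{nj}$ is selected from $O_1,\ldots,O_j$. In our version the index attaining $g_{m(j)}(O_{j+1})$ may depend on the observation being scored.

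\subsection{First main result: parametric-rate inference}
\begin{theorem}[Inference for the maximum]\label{thm:inference}
Suppose C1 and C2 hold.
\begin{enumerate}[label=(\alph*)]
\item There is a constant $C_v$ depending only on $v$ such that, for all $n$ and $P_0$,
\[
0\le E\Psi(P_n)-\Psi(P_0)\le\frac{C_v}{\sqrt n},\qquad
E|\Psi(P_n)-\Psi(P_0)|\le\frac{C_v+1}{\sqrt n}.
\]
For $t>0$, the interval $[\Psi(P_n)-(C_v+t)/\sqrt n,\ \Psi(P_n)+t/\sqrt n]$ covers $\Psi(P_0)$ with probability at least $1-2e^{-2t^2}$.
\item At every fixed $P_0$ satisfying C3,
$\sqrt{n-2}\,\bar\sigma_n^{-1}[\psi_n-\Psi(P_0)]$ converges in distribution to $N(0,1)$. The coverage of the Wald interval therefore tends to $1-\alpha$.
\item If C3 holds and the maximizer $d_0$ is unique, then $\Psi$ has canonical gradient $f_{d_0}-\Psi(P_0)$ at $P_0$, and $\psi_n$ is efficient:
\[
\psi_n-\Psi(P_0)=(P_n-P_0)f_{d_0}+o_{P_0}(n^{-1/2}).
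\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\psi_0\equiv\Psi(P_0)$.

(a) Let $W_n\equiv|I_n|/n=\max_d n^{-1}\sum_{i\le n}1\{d\in A_i\}$. Jensen's inequality gives $\psi_0\le E\Psi(P_n)\le EW_n$, and Lemma~\ref{lem:chain} in the appendix gives $EW_n\le\psi_0+C_v/\sqrt n$. One observation changes $\Psi(P_n)$ by at most $1/n$, so the other claims follow from the bounded differences inequality.

(b) We first note a consequence of C1.
\begin{quote}
$(*)$ If $P_0f_{d_m}\to\psi_0$, then every subsequence has a further subsequence along which $f_{d_m}\to f_d$ in $L_1(P_0)$ for some maximizer $d$.
\end{quote}
Indeed, pass to a subsequence with $d_m\to d$. Upper semicontinuity and dominated convergence give $P_0(f_{d_m}-f_d)_+\to0$. Since $P_0f_d\le\psi_0$, it follows that $P_0f_d=\psi_0$ and $P_0|f_{d_m}-f_d|\to0$.

Let $d_m$ maximize $P_0f_d$ over $V_m$. This index depends on $P_0$ and is not an estimator. Because $g_m\ge f_{d_m}$, Lemmas~\ref{lem:upper} and \ref{lem:lower} give
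\begin{equation}\label{eq:bias}
E|P_0g_m-\psi_0|=o(m^{-1/2}),
\end{equation}
and also $P_0g_m\to\psi_0$ and $P_0|g_m-f_{d_m}|\to0$ almost surely.

Let $\sigma_j^2$ be the variance of the function $g_{m(j)}$ under $P_0$. By $(*)$ and C3, $\liminf_j\sigma_j>0$ almost surely. The observations used to estimate this variance are independent of $g_{m(j)}$. Hoeffding's inequality and the Borel--Cantelli lemma thus give $\hat\sigma_j^2-\sigma_j^2\to0$ almost surely. Consequently $\sup_j\hat\sigma_j^{-1}<\infty$ and $\sigma_j/\hat\sigma_j\to1$ almost surely. Now
\begin{align*}
\frac{\sqrt{n-2}}{\bar\sigma_n}(\psi_n-\psi_0)
={}&\frac1{\sqrt{n-2}}\sum_{j=2}^{n-1}\frac{g_{m(j)}(O_{j+1})-P_0g_{m(j)}}{\hat\sigma_j}\\
&+\frac1{\sqrt{n-2}}\sum_{j=2}^{n-1}\frac{P_0g_{m(j)}-\psi_0}{\hat\sigma_j}.
\end{align*}
The second term tends to zero in probability by (\ref{eq:bias}). The first is a sum of martingale differences whose conditional variances sum to $1+o(1)$ almost surely. The conditional Lindeberg condition holds because $\sup_j\hat\sigma_j^{-1}<\infty$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the claim.

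(c) By $(*)$ and boundedness, $g_m\to f_{d_0}$ in $L_2(P_0)$ almost surely. Hence $\hat\sigma_j$ and $\bar\sigma_n$ converge to the standard deviation $\sigma_0$ of $f_{d_0}$. Replacing the martingale summands by $[f_{d_0}(O_{j+1})-\psi_0]/\sigma_0$ changes the normalized sum by a martingale whose total conditional variance tends to zero. This proves the expansion.

For the gradient, let $dP_t=(1+ts)\,dP_0$ with $s$ bounded and of mean zero, and let $d_t$ be a maximizer at $P_t$. Then
\[
tP_0(sf_{d_0})\le\Psi(P_t)-\psi_0\le tP_0(sf_{d_t}).
\]
As $t\to0$ we have $P_0f_{d_t}\to\psi_0$, so $(*)$ shows that the derivative is $P_0(sf_{d_0})$.
\end{proof}

\subsection{Second main result: the maximizer need not be estimable}
Let $O=(X,Y)$, and let $\Psi^d(P)=P\{h_d(X)=Y\}$ be the accuracy of a prediction rule $h_d$. A \emph{learned rule} $\hat h(x)$ is a jointly Borel function of $x$, finitely many observations, and an independent random seed. It need not belong to the class $\{h_d\}$.

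\begin{theorem}[No learned rule has positive value]\label{thm:main}
There are compact metric spaces $\mathcal X,\mathcal Y,\D$ and a continuous map $(d,x)\mapsto h_d(x)\in\mathcal Y$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The functions $f_d(x,y)=1\{h_d(x)=y\}$ satisfy C1 and C2 with $v=1$.
\item For every $\rho\in(0,1]$ and every countable collection of learned rules, there is a distribution $P_0$ with a unique maximizer and $\Psi(P_0)=\rho$ under which, almost surely, every rule in the collection has accuracy zero.
\end{enumerate}
\end{theorem}

The proof occupies Section~\ref{sec:example}. For this class, Theorem~\ref{thm:inference}(a) applies to every distribution, and C3 just says that $0<\Psi(P_0)<1$.

Apply part (b) with $\rho\in(0,1)$ to any array of measurably selected indices $d_{nj}$. At the resulting $P_0$, every term $f_{d_{nj}}(O_{j+1})$ vanishes almost surely. The original stabilized one-step estimator is therefore zero for all $n$, whatever its weights. The same holds for the cross-validated accuracy of any learning procedure. At this same $P_0$, the parameter is pathwise differentiable and $\psi_n$ is efficient.

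\subsection{Discussion of the growth condition}
The usual growth function counts all patterns $\{i:d\in A_i\}$, whereas C2 counts only the maximal ones. By Sauer's lemma, C2 holds whenever the sets $\{(o,u):f_d(o)\ge u\}$ form a VC class.

It also holds when $\D\subset\mathbb R^q$ is compact and convex and each $d\mapsto f_d(o)$ is quasi-concave and upper semicontinuous. A maximal feasible set is then determined by the lexicographic minimum of its intersection. That point is already the lexicographic minimum of the intersection of at most $q$ of the level sets (Matou\v sek, 2002, Section 8.1), so one may take $v=q$.

For example, Theorem~\ref{thm:inference} covers $\max_d\Pr(d\in O)$ for a random compact convex subset $O$ of a disc. The VC dimension there is infinite. To see this, label $2^m$ points of a circle by the subsets of $[m]$, and let the $i$th set be the convex hull of the points whose labels contain $i$.

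\section{Random coset example}\label{sec:example}
\subsection{Problem formulation}
Imagine an unknown infinite string of bits, of which each observation reveals a random half. No finite sample allows the next observation to be predicted exactly. The corresponding empirical maximum, however, overfits under other distributions: observations that reveal disjoint sets of bits can always be fitted together. We pass to a noncommutative version, which keeps the first property and removes the second.

We define finite groups $G_k$ with generators $s_1^{(k)},s_2^{(k)},\ldots$, where $s_i^{(k)}=1$ for $i>k$. Let $G_0$ be trivial. Given $G_k$, let $\Gamma_k$ be the multigraph with vertex set $G_k$ and edge set $\mathcal E_k\equiv G_k\times[k+1]$. The edge $(g,i)$ has \emph{label} $i$ and joins $g$ to $gs_i^{(k)}$. Identify sets of edges with vectors in $\F^{\mathcal E_k}$, where $\F$ is the field with two elements. The group $G_k$ acts on edges by left multiplication, preserving labels. Pairs $(z,g)\in\F^{\mathcal E_k}\times G_k$ form a finite group under
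\[
(z,g)(z',g')=(z+gz',\,gg').
\]
Let $G_{k+1}$ be the subgroup generated by
\[
s_i^{(k+1)}\equiv\big(\{(1,i)\},\,s_i^{(k)}\big),\qquad i\in[k+1].
\]
A word in these generators describes a walk in $\Gamma_k$ starting at $1$. Its value in $G_{k+1}$ records the edges used an odd number of times and the endpoint of the walk. Since the groups are finite, words without inverses suffice.

The homomorphism $(z,g)\mapsto g$ sends $s_i^{(k+1)}$ to $s_i^{(k)}$. Let $\D$ be the inverse limit, that is, the set of sequences $d=(d^{(k)})_{k\ge0}\in\prod_kG_k$ of the form
\[
d^{(k+1)}=\big(z_k(d),\,d^{(k)}\big)\quad\text{for all }k.
\]
This is a compact metrizable group containing $s_i\equiv(s_i^{(k)})_k$. For $T\subseteq\mathbb N\equiv\{1,2,\ldots\}$, let $H_T^{(k)}$ be the subgroup generated by $\{s_i^{(k)}:i\in T\}$, and let
\[
H_T\equiv\{d\in\D:d^{(k)}\in H_T^{(k)}\text{ for all }k\}.
\]
A \emph{coset} will mean a set $A=dH_T$. Its image in $G_k$ is $A^{(k)}=d^{(k)}H_T^{(k)}$, and these images determine $A$. By compactness, finitely many cosets have a common point if and only if their images in every $G_k$ do.

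Let $\mathcal X$ be the set of subsets of $\mathbb N$, with the product topology. Let $\mathcal Y$ be the set of cosets, topologized by identifying $A$ with $(A^{(k)})_k$ in a product of finite sets. Our prediction rules are
\[
h_d(x)\equiv dH_x.
\]
The map $(d,x)\mapsto h_d(x)$ is continuous and onto $\mathcal Y$. Thus $\mathcal Y$ is compact and C1 holds. Each level set $\{d:dH_x=y\}$ is either a coset or empty.

\subsection{Growth condition}
We will use one observation about walks.
\begin{quote}
$(\dagger)$ If $a,a'\in A=dH_T$, then each edge of $z_k(a)+z_k(a')$ has its label in $T$ and both ends in $A^{(k)}$. This edge set contains a path from $a^{(k)}$ to $a'^{(k)}$.
\end{quote}
To see this, write $a'=ah$ with $h\in H_T$. Then $z_k(a)+z_k(a')=a^{(k)}z_k(h)$ is the set of edges used an odd number of times by a walk from $a^{(k)}$ to $a'^{(k)}$ with labels in $T$. Such a walk stays in $A^{(k)}$. If its endpoints differ, they are the only vertices of odd degree in this edge set, so they lie in the same component. If they agree, take the path of length zero.

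\begin{lemma}\label{lem:tree}
\begin{enumerate}[label=(\alph*)]
\item A nonempty intersection of two cosets is a coset.
\item Let $A_1,\ldots,A_r$, $r\ge3$, be cosets with $A_i\cap A_{i+1}\ne\emptyset$ for all $i$ modulo $r$. If $A_1\cap A_i=\emptyset$ for $3\le i\le r-1$, then $A_r\cap A_1\cap A_2\ne\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $h\in H_T\cap H_{T'}$, then $(\dagger)$ shows that $z_k(h)$ contains a path from $1$ to $h^{(k)}$ with labels in $T\cap T'$. This holds for all $k$, so $H_T\cap H_{T'}=H_{T\cap T'}$. Translate by a common point of the two cosets.

(b) Choose $a_i\in A_i\cap A_{i+1}$. Take $k$ large enough that $A_1^{(k)}\cap A_i^{(k)}=\emptyset$ for $3\le i\le r-1$, and put $c_i\equiv z_k(a_{i-1})+z_k(a_i)$. By $(\dagger)$, the edges of $c_i$ have both ends in $A_i^{(k)}$. Since $\sum_ic_i=0$, each edge of $c_1$ lies in another $c_i$, which must be $c_2$ or $c_r$.

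The set $c_1$ contains a path within $A_1^{(k)}$ from $a_r^{(k)}\in A_r^{(k)}$ to $a_1^{(k)}\in A_2^{(k)}$. Consider its last vertex in $A_r^{(k)}$. Either this vertex ends the path, or the next edge is not in $c_r$ and hence is in $c_2$. In both cases the vertex lies in $A_2^{(k)}$. The three images therefore meet for all large $k$, and so the three cosets meet.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The case $r=3$ shows that three pairwise intersecting cosets have a common point. The same follows for any finite number by induction: replace two of them by their intersection, which is a coset meeting all the others.

The feasible sets are therefore the cliques in the intersection graph of the nonempty level sets. The cases $r\ge4$ show that this graph has no induced cycle of length four or more. Such a graph on at most $m$ vertices has at most $m$ maximal cliques (Fulkerson and Gross, 1965). Hence C2 holds with $v=1$.
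\end{proof}

\subsection{Failure of every learned rule}
Let $b_i(d)\in\F$ be the parity of the number of edges with label $i$ in $z_{i-1}(d)$. This is a homomorphism, and it is a function of $d^{(k)}$ whenever $k\ge i$. We have $b_i(s_l)=1\{i=l\}$. Thus $b_i$ is constant on the cosets of $H_T$ when $i\notin T$. Also, for finite $L\subseteq T$, the homomorphism $(b_i)_{i\in L}$ maps $H_T$ onto $\F^L$. It therefore takes the Haar probability measure of $H_T$, and that of $\D$, to the uniform distribution.

Fix $\rho\in(0,1]$. For $\theta\in\D$, define $P_\theta$ as follows. The set $X$ contains each positive integer independently with probability $1/2$. With probability $\rho$, set $Y=\theta H_X$. Otherwise the observation is \emph{noise}, and $Y=\theta'H_X$ for a fresh draw $\theta'$ from Haar measure on $\D$.

\begin{lemma}\label{lem:hard}
Draw $\theta$ from Haar measure and then $O_1,\ldots,O_{n+1}$ independently from $P_\theta$. Let $\hat Y\subseteq G_k$ be a measurable function of $O_1,\ldots,O_n$, $X_{n+1}$ and an independent seed. Then
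\[
\Pr\big(\hat Y=Y_{n+1}^{(k)}\big)\le(1-2^{-n-2})^k.
\]
\end{lemma}
\begin{proof}
Condition on $X_1,\ldots,X_{n+1}$, on which observations are noise, on the noise labels among the first $n$, and on the seed. Put $T\equiv X_1\cap\cdots\cap X_n$ and $L\equiv([k]\cap T)\setminus X_{n+1}$. For $i\in L$, the function $b_i$ is constant on $Y_{n+1}^{(k)}$. We claim that these $|L|$ constants are jointly uniform and independent of $Y_1,\ldots,Y_n$.

This is immediate if $O_{n+1}$ is noise. Otherwise, represent $\theta$ as $\theta_0\xi$, where $\theta_0$ and $\xi$ are independent Haar draws from $\D$ and $H_T$. Since $\xi\in H_{X_j}$ for $j\le n$, the first $n$ labels depend only on $\theta_0$. The constants are $b_i(\theta_0)+b_i(\xi)$, $i\in L$, which proves the claim.

The conditional probability of a correct guess is thus at most $2^{-|L|}$. Since $|L|$ is binomial with parameters $k$ and $2^{-n-1}$, taking expectations gives the bound.
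\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
A fixed $d$ matches a noise label only if $b_i(d)=b_i(\theta')$ for the infinitely many $i\notin X$. This has probability zero, so
\[
\Psi^d(P_\theta)=\rho\Pr(\theta^{-1}d\in H_X).
\]
The right side equals $\rho$ at $d=\theta$. If $d^{(k)}\ne\theta^{(k)}$, it is at most $\rho(1-2^{-k})$, since $H_X^{(k)}$ is trivial when $X\cap[k]=\emptyset$. Hence $\theta$ is the unique maximizer and $\Psi(P_\theta)=\rho$.

For a learned rule $\hat h$, apply Lemma~\ref{lem:hard} to the image of $\hat h(X_{n+1})$ in $G_k$ and let $k\to\infty$. The accuracy of $\hat h$, averaged over $\theta$, the data and the seed, is zero. By Fubini's theorem, for almost every $\theta$ its accuracy is zero almost surely. A countable union of null sets is null, so almost every $\theta$ works for the whole collection.
\end{proof}

\subsection{Finite index sets and sample spaces}
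The separation does not depend on measurability restrictions or on infinite-precision data. It persists for finite families that vary with the sample size, as they may in the framework of Luedtke and van der Laan.

\begin{theorem}[Finite version]\label{thm:finite}
There is a universal constant $C$ with the following property. For every $n\ge1$ and $\epsilon>0$ there are finite sets $\Os_n,\D_n$ and functions $f_d:\Os_n\to[0,1]$, $d\in\D_n$, whose maximal mean $\Psi_n$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item $E|\Psi_n(P_m)-\Psi_n(P_0)|\le C/\sqrt m$ for all $P_0$ and all $m\le n$;
\item for every possibly randomized $\hat d\in\D_n$ based on $n$ observations, there is a $P_0$ with $\Psi_n(P_0)=1$ and $E\Psi^{\hat d}(P_0)\le\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the coset example, define
\[
\Phi_k(P)\equiv\max_{g\in G_k}P\big\{gH_X^{(k)}=Y^{(k)}\big\}.
\]
These values decrease to a limit $c\ge\Psi(P)$. The sets of $d$ with $P\{d^{(k)}H_X^{(k)}=Y^{(k)}\}\ge c$ are nonempty, compact and nested. A point in their intersection shows that $c=\Psi(P)$.

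Fix $k$ and $m$. The map $P\mapsto E_P\Phi_{k'}(P_m)-\Phi_k(P)$ is weakly continuous, since it depends continuously on the probabilities of finitely many clopen sets. As $k'\to\infty$ it decreases to a limit that is at most $C_1/\sqrt m$, by Theorem~\ref{thm:inference}(a). The space of distributions is weakly compact. Hence some $k'>k$ satisfies
\[
E_P\Phi_{k'}(P_m)\le\Phi_k(P)+(C_1+1)/\sqrt m\quad\text{for all $P$ and all $m\le n$.}
\]
Start at $k_0$ with $(1-2^{-n-2})^{k_0}\le\epsilon$, and iterate to obtain $k_0<k_1<\cdots<k_n$. Let $\D_n\equiv\prod_{r=1}^nG_{k_r}$ and
\[
f_d(x,y)\equiv\frac1n\sum_{r=1}^n1\big\{d_rH_x^{(k_r)}=y^{(k_r)}\big\}.
\]
These functions depend only on $(x\cap[k_n],y^{(k_n)})$. Let $\Os_n$ be the finite set of such pairs. Every distribution on $\Os_n$ is the image of one on $\mathcal X\times\mathcal Y$. We have $\Psi_n=n^{-1}\sum_{r=1}^n\Phi_{k_r}$, and so
\[
\Psi_n(P)\le E_P\Psi_n(P_m)\le\frac1n\sum_{r=0}^{n-1}\Phi_{k_r}(P)+\frac{C_1+1}{\sqrt m}
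\le\Psi_n(P)+\frac1n+\frac{C_1+1}{\sqrt m}.
\]
Bounded differences now gives (a). For (b), use the images of the $P_\theta$ with $\rho=1$. Each has $\Psi_n=1$, and Lemma~\ref{lem:hard} bounds the average over $\theta$ of $E\Psi^{\hat d}(P_\theta)$ by $\epsilon$.
\end{proof}

The next result shows that the sample space in such an example has to be large. Its proof adapts the entropy argument for decorrelation by conditioning, as used by Raghavendra and Tan (2012).

\begin{theorem}[Small sample spaces allow selection]\label{thm:converse}
Let $\D$ be finite and $|\Os|=K$, and put $B_m\equiv\sup_P[E_P\Psi(P_m)-\Psi(P)]$. For all $m,n\ge1$ there is a randomized $\hat d$ based on $n$ observations such that
\[
\sup_PE_P\big[\Psi(P)-\Psi^{\hat d}(P)\big]\le B_m+\frac12\sqrt{\frac{m\log K}{n}}.
\]
\end{theorem}
\begin{proof}
Randomized rules form a compact convex set on which the risk is affine. By the minimax theorem, it suffices to bound the Bayes risk for each finitely supported prior on $P$.

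Let $\bar P_j$ be the conditional law of $O_{j+1}$ given $O_1,\ldots,O_j$, and let $e_j$ be the corresponding conditional entropy. Given $O_1,\ldots,O_j$, let $\kappa_j$ be the Kullback--Leibler divergence of the law of $(O_{j+1},\ldots,O_{j+m})$ from $\bar P_j^{\,m}$. The chain rule and exchangeability give $E\kappa_j=\sum_{r=0}^{m-1}(e_j-e_{j+r})$. Since $0\le e_j\le\log K$, telescoping gives
\[
\sum_{j=0}^{n-1}E\kappa_j\le\sum_{r=0}^{m-1}r\log K\le\tfrac12m^2\log K.
\]
Fix $j<n$ with $E\kappa_j\le m^2\log K/(2n)$.

Let $P'_m$ be the empirical distribution of $O_{j+1},\ldots,O_{j+m}$. Under a product law, $\Psi(P'_m)$ is sub-Gaussian with variance factor $1/(4m)$. The transportation lemma (Boucheron, Lugosi and Massart, 2013, Lemma 4.18) therefore gives
\[
E[\Psi(P'_m)\mid O_1,\ldots,O_j]\le\Psi(\bar P_j)+B_m+\sqrt{\kappa_j/(2m)}.
\]
By Jensen's inequality, $E\Psi(P)\le E\Psi(P'_m)$. The rule that maximizes $\bar P_jf_d$ has Bayes value $E\Psi(\bar P_j)$. Taking expectations completes the proof.
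\end{proof}

Taking $m$ to be a large constant shows that any family satisfying Theorem~\ref{thm:finite} with $\epsilon\le1/4$ has $\log|\Os_n|\ge cn$ for large $n$, where $c>0$ depends only on $C$.

\section{Discussion}
In a nonparametric model, inference for a maximum and estimation of a maximizer are different problems. The first can be solvable at the parametric rate, uniformly over the model, while the second has no consistent solution even pointwise. A condition on the quality of a selected index is therefore a real restriction on the scope of the stabilized one-step method. Under C1--C3, selecting a set removes that restriction and keeps the martingale argument and its Wald interval.

Our positive results concern bounded means. The Wald interval is justified at each fixed distribution, while the uniformly valid interval is conservative and has a constant that we have not optimized.

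The example was built to separate the two problems, and it does not describe screening for correlations. If the criterion is $y\phi_d(x)$ with $|y|\le1$, then taking $Y$ to be an independent random sign makes the plug-in bias a Rademacher complexity. That quantity also bounds the regret of the empirical maximizer, up to a factor of two. Finally, our finite construction comes with no size bound. The smallest sample space on which the separation occurs remains unknown beyond the exponential lower bound above.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Auinger, K. and B. Steinberg (2004). The geometry of profinite graphs with applications to free groups and finite monoids. \emph{Trans. Amer. Math. Soc.} 356.
\item Blais, E., R. Ferreira Pinto Jr., and N. Harms (2021). VC dimension and distribution-free sample-based testing. \emph{STOC}. arXiv:2012.03923.
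\item Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Brukhim, N., D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff (2022). A characterization of multiclass learnability. \emph{FOCS}. arXiv:2203.01550.
\item Fulkerson, D. R. and O. A. Gross (1965). Incidence matrices and interval graphs. \emph{Pacific J. Math.} 15.
\item Gasch\"utz, W. (1954). \"Uber modulare Darstellungen endlicher Gruppen, die von freien Gruppen induziert werden. \emph{Math. Z.} 60.
\item Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hirano, K. and J. R. Porter (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Januszkiewicz, T. and J. \'Swi\k{a}tkowski (2003). Hyperbolic Coxeter groups of large dimension. \emph{Comment. Math. Helv.} 78.
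\item Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.
\item Liang, T. (2019). Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730.
\item Luedtke, A. and A. Chambaz (2020). Performance guarantees for policy learning. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56.
\item Luedtke, A. R. and M. J. van der Laan (2016). Parametric-rate inference for one-sided differentiable parameters. arXiv:1605.07657.
\item Matou\v sek, J. (2002). \emph{Lectures on Discrete Geometry}. Springer.
\item McKeague, I. W. and M. Qian (2015). An adaptive resampling test for detecting the presence of significant predictors. \emph{J. Amer. Statist. Assoc.} 110.
\item Otto, M. (2012). Highly acyclic groups, hypergraph covers, and the guarded fragment. \emph{J. ACM} 59.
\item Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.
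\item Ribes, L. and P. A. Zalesskii (1993). On the profinite topology on a free group. \emph{Bull. London Math. Soc.} 25.
\item Shalev-Shwartz, S., O. Shamir, N. Srebro, and K. Sridharan (2010). Learnability, stability and uniform convergence. \emph{J. Mach. Learn. Res.} 11.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20.
\end{list}}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section*{Appendix}
\section{Lemmas for Theorem~\ref{thm:inference}}
We assume C1 and C2. The constant $C$ depends only on $v$ and may change between occurrences. Write
\[
Z_i\equiv(O_i,U_i),\qquad W_m\equiv|I_m|/m,\qquad\psi_0\equiv\max_d\Pr(d\in A_1).
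\]
In the first two lemmas, the independent $Z_i$ may have any common law on $\Os\times(0,1]$. By bounded differences,
\begin{equation}\label{eq:conc}
\Pr(|W_m-EW_m|>t)\le2e^{-2mt^2}.
\end{equation}

We use the compactness argument of Wald (1949). As a closed ball $B$ shrinks to its center $d$, the indicator $1\{A_1\cap B\ne\emptyset\}$ decreases to $1\{d\in A_1\}$, because $A_1$ is closed. For each $\eta>0$ we can therefore cover $\D$ by finitely many closed balls $B$, with centers $d$, such that
\begin{equation}\label{eq:cover}
\begin{gathered}
\Pr(A_1\cap B\ne\emptyset,\ d\notin A_1)<\eta,\\
\Pr(A_1\cap B\ne\emptyset)<\psi_0\quad\text{if $d$ is not a maximizer.}
\end{gathered}
\end{equation}
The strong law of large numbers then gives $W_m\to\psi_0$ almost surely.

We also use symmetrization. For $I\subseteq[2m]$, let $Q_1(I)$ and $Q_2(I)$ be the fractions of the first and second halves of $[2m]$ that lie in $I$. Put
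\[
Q\equiv(Q_1+Q_2)/2,\qquad R\equiv(Q_1-Q_2)/2.
\]
Then $W_m=\max Q_1(I)$ and $W_{2m}=\max Q(I)$, with both maxima over the maximal feasible subsets of $[2m]$. Swapping each pair $Z_i,Z_{m+i}$ independently with probability $1/2$ preserves the law of the sample. Condition on the sample before swapping, and carry sets of indices along with the swaps. Hoeffding's inequality gives
\begin{equation}\label{eq:subg}
\Pr\big(|R(I)-R(J)|>t\big)\le2\exp\{-mt^2/[2Q(I\triangle J)]\}.
\end{equation}
We apply this only to families of sets defined symmetrically in the $2m$ observations. Taking $J=\emptyset$ bounds $R(I)$ itself.

\begin{lemma}\label{lem:crude}
$0\le EW_m-\psi_0\le C\sqrt{\log(2m)/m}$. This requires the bound in C2 only for collections of at least $m$ level sets.
\end{lemma}
\begin{proof}
The lower bound is Jensen's inequality. There are at most $(2m)^v$ maximal sets, so (\ref{eq:subg}) gives $EW_m\le EW_{2m}+C\sqrt{\log(2m)/m}$. Sum over $m,2m,4m,\ldots$ and use $EW_N\to\psi_0$.
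\end{proof}

Put $\delta\equiv m^{-1/4}$, and call a feasible $I\subseteq[2m]$ \emph{large} if $Q(I)\ge W_{2m}-\delta$. By (\ref{eq:subg}), the event
\begin{equation}\label{eq:good}
|R(I)|\le\delta/2\quad\text{for all maximal }I\subseteq[2m]
\end{equation}
fails with probability at most $2(2m)^ve^{-\sqrt m/8}\le Cm^{-2}$. On this event, every maximal set that maximizes $Q_1=Q+R$ is large.

\begin{lemma}\label{lem:chain}
Fix $d_1,\ldots,d_L\in\D$ with $0\le L\le m$, and put $K_l\equiv\{i\le2m:d_l\in A_i\}$. Let $\mathcal J$ consist of the large maximal sets and those $K_l$ that are large. Then $E\max_{I\in\mathcal J}|R(I)|\le C/\sqrt m$ and, for $0<\eta\le1$,
\[
E\max_{I,J\in\mathcal J:\ Q(I\triangle J)\le\eta}|R(I)-R(J)|\le C\sqrt{\frac{\eta\log(2/\eta)}m}.
\]
Moreover, $EW_m-\psi_0\le C/\sqrt m$.
\end{lemma}
\begin{proof}
Condition on the sample. Suppose $J_1,\ldots,J_M\in\mathcal J$, $M\ge2$, satisfy $Q(J_a\triangle J_b)\ge\epsilon$ for $a\ne b$. We claim that $M\le C\epsilon^{-6v}$. If $\epsilon<4\delta$, this follows from $|\mathcal J|\le(2m)^v+m\le C\delta^{-4v}$.

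Suppose $\epsilon\ge4\delta$. For $a\ne b$,
\[
Q(J_a\cup J_b)=\tfrac12\big[Q(J_a)+Q(J_b)+Q(J_a\triangle J_b)\big]\ge W_{2m}+\epsilon/4.
\]
Resample $s=\lceil C\epsilon^{-3}\log M\rceil$ indices independently from $Q$, with $C$ large. Apply Lemma~\ref{lem:crude} and (\ref{eq:conc}) to the empirical law of $Z_1,\ldots,Z_{2m}$. With probability above $1/2$, no feasible set contains more than a fraction $W_{2m}+\epsilon/8$ of the resample. By Hoeffding's inequality, with probability at least $1-\binom M2e^{-s\epsilon^2/32}>1/2$, every $J_a\cup J_b$ contains more than that fraction.

Choose a resample for which both events hold. The traces of the $J_a$ on it are feasible, but no union of two traces is feasible. They therefore extend to distinct maximal sets, and $M\le s^v$. Since $\log M\le2vM^{1/(2v)}$, the claim follows.

By (\ref{eq:subg}), $\sqrt mR$ is sub-Gaussian for the metric $Q(I\triangle J)^{1/2}$. The packing bound and Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8) give both maximal inequalities.

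Finally, on the event (\ref{eq:good}) we have $W_m\le W_{2m}+\max_{\mathcal J}|R|$. Thus $EW_m\le EW_{2m}+C/\sqrt m$. Summing over doublings gives the last claim.
\end{proof}

We now return to independent uniform $U_i$. For $i>m$,
\[
P_0g_m=\Pr(A_i\cap V_m\ne\emptyset\mid\mathcal F_m),\qquad\mathcal F_m\equiv\sigma(Z_1,\ldots,Z_m).
\]
The next lemma bounds the gain from letting the index depend on the new observation.

\begin{lemma}\label{lem:upper}
For $m\ge2$ there are random variables $r_m\ge0$ with $Er_m\le m^{-2}$ such that
\[
0\le P_0g_m-\max_{d\in V_m}P_0f_d\le\frac{C\log m}m+r_m.
\]
In particular, this difference tends to zero almost surely.
\end{lemma}
\begin{proof}
Extend the sample to size $N\equiv m^4$, and put $t\equiv(8v+4)\log m/m$. For a maximal feasible $J\subseteq[N]$ and a set $S\subseteq[N]$ of size $m$, define
\[
F_J(S)\equiv\{i\in[N]\setminus J:(J\cap S)\cup\{i\}\text{ is feasible}\}.
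\]
Call $J$ \emph{bad} for $S$ if $|F_J(S)|\ge tN$ and $F_J(S)\cap S=\emptyset$.

Fix the sample and $J$, and choose $S$ uniformly at random. Put $\beta\equiv1-|J|/N$. We may assume $\beta\ge t$, since otherwise $J$ is never bad. Given $S\cap J$, the set $F_J(S)$ is fixed, and $S\setminus J$ is a uniform subset of $[N]\setminus J$ of known size. Hence
\[
\Pr(J\text{ is bad for }S)\le Ee^{-|S\setminus J|t/\beta}
\le\big(1-\beta+\beta e^{-t/\beta}\big)^m\le e^{-mt/2}.
\]
The second inequality compares sampling without and with replacement (Hoeffding, 1963, Theorem 4). The third uses $1-e^{-x}\ge x/2$ on $[0,1]$. By exchangeability and a union bound, some $J$ is bad for $[m]$ with probability at most $N^ve^{-mt/2}=m^{-2}$. Let $r_m$ be the conditional probability of this event given $\mathcal F_m$.

Suppose no $J$ is bad for $[m]$, and extend $I_m$ to a maximal $J\subseteq[N]$. Since $I_m$ is maximal in $[m]$, we have $J\cap[m]=I_m$ and $F_J([m])\cap[m]=\emptyset$. Thus $|F_J([m])|<tN$. Every $i$ with $A_i\cap V_m\ne\emptyset$ lies in $J\cup F_J([m])$, and so
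\[
\frac1N\sum_{i\le N}1\{A_i\cap V_m\ne\emptyset\}\le\max_{d\in V_m}\frac1N\sum_{i\le N}1\{d\in A_i\}+t.
\]

Now condition on $\mathcal F_m$. For the family with index set $V_m$, any $r\ge m$ level sets have at most $(r+m)^v\le r^{2v}$ maximal feasible sets. Indeed, each of these is the trace of a maximal feasible set for the $r$ level sets together with $A_1,\ldots,A_m$. Lemma~\ref{lem:crude} therefore applies to this family and the last $N-m$ observations. Taking conditional expectations gives
\[
P_0g_m\le\max_{d\in V_m}P_0f_d+t+r_m+\frac{2m}N+C\sqrt{\frac{\log N}N}.
\]
This proves the upper bound, and the lower bound is immediate. Finally, $\sum_mEr_m<\infty$ implies that $r_m\to0$ almost surely.
\end{proof}

The last lemma is a set-valued counterpart of the $o_P(m^{-1/2})$ regret of empirical maximizers over Donsker classes at a fixed distribution; see, for example, Luedtke and Chambaz (2020).

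\begin{lemma}\label{lem:lower}
For each fixed $P_0$, $E(\psi_0-P_0g_m)_+=o(m^{-1/2})$, and $(\psi_0-P_0g_m)_+\to0$ almost surely.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1/5)$ and a cover satisfying (\ref{eq:cover}). Let $B_1,\ldots,B_L$ be the balls whose centers $d_1,\ldots,d_L$ are maximizers. There is at least one, since no other ball can contain a maximizer. For $m\ge L$, define $K_l$ and $\mathcal J$ as in Lemma~\ref{lem:chain}.

Outside an event $\mathcal B_m$ of probability $O(m^{-2})$, where the constant may depend on $P_0$ and $\eta$, the following statements hold:
\begin{enumerate}[noitemsep,label=(\roman*)]
\item $V_m$ meets one of $B_1,\ldots,B_L$;
\item for each $l$, at most $2\eta m$ indices $i\le m$ have $A_i\cap B_l\ne\emptyset$ and $d_l\notin A_i$;
\item (\ref{eq:good}) holds, and $|R(I\triangle K_l)|\le\eta$ for every maximal $I\subseteq[2m]$ and every $l$;
\item every $K_l$ is large.
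\end{enumerate}
For (i), Hoeffding's inequality shows that each of the other balls meets fewer of $A_1,\ldots,A_m$ than contain $d_1$, so it cannot meet $V_m$. Statement (ii) also follows from Hoeffding's inequality. Statement (iii) follows from (\ref{eq:subg}) and a union bound. Statement (iv) follows from Lemma~\ref{lem:crude}, (\ref{eq:conc}) and Hoeffding's inequality.

Let $l$ be the first index with $V_m\cap B_l\ne\emptyset$, or $l=1$ if there is none. This index is $\mathcal F_m$-measurable. Extend $I_m$ to a maximal $J\subseteq[2m]$ by a fixed rule. Then $Q_1(J)=W_m\ge Q_1(K_l)$, and every $A_i$ with $i\in J$ meets $V_m$. Therefore
\[
\frac1m\sum_{i=m+1}^{2m}1\{A_i\cap V_m\ne\emptyset\}\ge Q_2(J)\ge Q_2(K_l)-2[R(J)-R(K_l)].
\]
Since $d_l$ is a maximizer, conditioning on $\mathcal F_m$ gives
\begin{equation}\label{eq:key}
\psi_0-P_0g_m\le2E\big[\,|R(J)-R(K_l)|\;\big|\;\mathcal F_m\big].
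\end{equation}

Outside $\mathcal B_m$, statements (i) and (ii) give $Q_1(J\setminus K_l)\le2\eta$. Because $Q_1(J)\ge Q_1(K_l)$, it follows that $Q_1(J\triangle K_l)\le4\eta$. By (iii), $Q(J\triangle K_l)\le5\eta$. By (iii) and (iv), both $J$ and $K_l$ belong to $\mathcal J$. Lemma~\ref{lem:chain} and (\ref{eq:key}) now yield
\[
\limsup_m\sqrt m\,E(\psi_0-P_0g_m)_+\le C\sqrt{\eta\log(2/\eta)}.
\]
Letting $\eta\to0$ proves the first claim.

For the second, note that $|R(J)-R(K_l)|\le Q(J\triangle K_l)$. Hence (\ref{eq:key}) also gives $\psi_0-P_0g_m\le10\eta+2\Pr(\mathcal B_m\mid\mathcal F_m)$. The last term has summable expectations, so it tends to zero almost surely. Let $\eta\to0$ along a sequence.
\end{proof}

\end{document}
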